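\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Cxt}{\mathit{Cxt}}
\newcommand{\E}[1]{\mathtt{E}_{#1}}
\newcommand{\I}[1]{\mathtt{I}_{#1}}
\newcommand{\D}[1]{\widehat{\mathtt{I}}_{#1}}
\newcommand{\C}{\mathtt{C}}
\newcommand{\DC}{\widehat{\mathtt{C}}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\R}[1]{\mathcal{R}_{#1}}
\newcommand{\LDA}{\mathsf{LDA}}
\newcommand{\LFB}{\mathsf{LFB}}
\newcommand{\Pat}{\mathit{Pat}}
\newcommand{\ann}[1]{\langle #1!\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\medskip\noindent\textsc{Proof.}}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}

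\title{The Epistemic Logic of Finite Belief Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Lorini's semantics for epistemic logic, doxastic alternatives are computed from belief bases, but inside a context that can be chosen freely. We determine the logic that results when the context consists of all finite belief bases satisfying a formula about facts and explicit beliefs. We consider agents with and without a consistency requirement, and assume neither truth nor introspection. The logic is stronger than the standard one, and a single new axiom schema axiomatizes it completely, in a language that includes common belief and public announcements. For this language, satisfiability and model checking are decidable and TOWER-complete. We also show what happens without finiteness. There is a decidable belief base whose theory, in Lorini's original language, is equivalent to true first-order arithmetic in the context of all decidable bases, and to true second-order arithmetic in the context of all bases.
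\end{abstract}

\section{Introduction}

Epistemic logic describes an agent by the worlds she considers possible \cite{FHMV}. Knowledge representation usually describes her by a finite stock of sentences, her \emph{belief base}. Lorini \cite{Lorini18} connected the two descriptions through Levesque's distinction between explicit and implicit belief \cite{Levesque}. In his semantics a state consists of a valuation and one belief base per agent. An agent considers a state possible when it satisfies her base, and she implicitly believes what holds in all such states. The purpose is to explain where doxastic alternatives come from. The resulting logic $\LDA$ is the modal logic KD together with the axiom that explicit beliefs are implicit beliefs.

One ingredient of this semantics is not computed from the bases. Alternatives are drawn from a set of states, the \emph{context}, which stands for the agents' common ground. The completeness proof of \cite{Lorini18} builds the context as a copy of a Kripke model. A later paper \cite{Lorini19} takes the set of all states as the context and again obtains the standard logic. As we shall see, that result depends on infinite bases.

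Neither result covers the situation that motivates the semantics: bases are finite, the common ground is a formula, and every state compatible with it is in the context. We call such contexts \emph{finitary}. Our goal is to find their logic and the cost of reasoning about them. As in \cite{Lorini18}, bases speak about facts and explicit beliefs, and neither truth nor introspection is assumed. The common ground is a formula of the same kind. We obtain three results.

\begin{enumerate}
\item \emph{The logic is not the standard one, and one schema accounts for the difference.} A finite base cannot exclude that another agent has learned something more. Adding a schema that says so to the standard axioms gives a complete system, for a language with common belief and public announcements (Theorems \ref{th:plain} and \ref{th:cons}). Without the consistency requirement, the system is complete for a single model, the set of all finite states.

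\item \emph{The logic is decidable, but not in elementary time.} For this language, satisfiability and model checking over finitary contexts are TOWER-complete, with or without consistency (Theorems \ref{th:upper} and \ref{th:lower}). Over Kripke models the same language is decidable in elementary time.

\item \emph{Finite bases cannot be replaced by decidable ones.} In the original language of $\LDA$, truth at one fixed decidable state is equivalent to true first-order arithmetic when the context consists of all decidable states. It is equivalent to true second-order arithmetic when the context consists of all states (Theorem \ref{th:inf}).
\end{enumerate}

The main difficulty is that every use of the new schema produces formulas to which the schema applies again. With common belief there is no decreasing modal depth to stop this process. We stop it by a normal form in which every belief is replaced by a belief in a positive formula.

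Sections \ref{sec:lang} and \ref{sec:sem} give the language and the semantics. Section \ref{sec:ax} contains the axiomatization, and Section \ref{sec:cx} the complexity results. Section \ref{sec:inf} deals with infinite bases. Earlier work is discussed in Section \ref{sec:rel}.

\section{A Language for Explicit, Implicit and Common Beliefs}\label{sec:lang}

Fix a countably infinite set $\Atm$ of atoms and a set $\Agt=\{1,\dots,n\}$ of agents, with $n\geq 1$. \emph{Explicit formulas} $\alpha$, formulas $\varphi$ of the full language $\lang$, and \emph{programs} $\pi$ are given by:
\begin{align*}
\alpha &::= p \mid \neg\alpha \mid \alpha\wedge\alpha \mid \E{i}\alpha\\
\varphi &::= \alpha \mid \neg\varphi \mid \varphi\wedge\varphi \mid [\pi]\varphi\\
\pi &::= i \mid \varphi? \mid \pi;\pi \mid \pi\cup\pi \mid \pi^*
\end{align*}
The formula $\E{i}\alpha$ says that $\alpha$ is in agent $i$'s base. The upper layer is propositional dynamic logic (PDL) with agents as atomic programs, as in \cite{BEK}. It contains the usual epistemic operators:
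\begin{itemize}
\item implicit belief, $\I{i}\varphi=[i]\varphi$, with dual $\D{i}$;
\item common belief, $\C\varphi=[\pi;\pi^*]\varphi$ for $\pi=1\cup\dots\cup n$, with dual $\DC$, and similarly for subgroups;
\item public announcement, $\ann{\psi}\varphi=\psi\wedge\varphi^\psi$, where $\varphi^\psi$ is $\varphi$ with every atomic program $i$ replaced by $(i;\psi?)$.
\end{itemize}
The language $\lang_\LDA$ of \cite{Lorini18} is the fragment whose only programs are agents.

Atoms and formulas $\E{i}\alpha$ are called \emph{primes}. A finite set of primes is \emph{closed} if it contains every prime occurring inside one of its members. In inductions on subformulas, tests count as subformulas and primes are not analysed further.

\begin{definition}[Positive formulas and patterns]
A formula is \emph{positive} if it is built by $\wedge$ and $\vee$ from explicit formulas and formulas $\I{j}\psi$, with $\psi$ arbitrary. A \emph{pattern} $P$ and its \emph{relaxation} $P^-$ are formulas
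\[
P=\alpha\wedge\bigwedge_{j\in\Agt}\Big(\I{j}\lambda_j\wedge\bigwedge_{\chi\in\Psi_j}\D{j}\chi\Big),
\qquad
P^-=\alpha\wedge\bigwedge_{j\in\Agt}\ \bigwedge_{\chi\in\Psi_j}\D{j}(\lambda_j\wedge\chi),
\]
where $\alpha$ is explicit, each $\lambda_j$ is positive and each $\Psi_j$ is a finite set of formulas.
\end{definition}

The relaxation says that each agent $j$ could learn $\lambda_j$ and keep all the possibilities in $\Psi_j$. The implication $P\to P^-$ holds in every normal modal logic.

\section{Formal Semantics}\label{sec:sem}

\subsection{Finitary contexts}

We begin by recalling the semantics of \cite{Lorini18}.

\begin{definition}[States and alternatives]
A \emph{state} $s$ consists of a set $B_i(s)$ of explicit formulas for each agent $i$, and a set $V(s)\subseteq\Atm$. It is \emph{finite} if all these sets are finite. We put $s\models p$ iff $p\in V(s)$, and $s\models\E{i}\alpha$ iff $\alpha\in B_i(s)$, with the usual Boolean clauses. A state $u$ is an \emph{$i$-alternative} of $s$, written $s\R{i}u$, if $u$ satisfies every formula in $B_i(s)$.
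\end{definition}

By a \emph{Kripke model} we mean a model of PDL with one relation per agent and with the primes as propositional variables. A \emph{context} is a set $\Cxt$ of states. It becomes a Kripke model when the relations $\R{i}$ are restricted to it, and this defines $(s,\Cxt)\models\varphi$ for $s\in\Cxt$ and $\varphi\in\lang$. Once a context is fixed, alternatives are always taken in it. Note that $\ann{\psi}\varphi$ holds iff $\psi$ holds and $\varphi$ holds after the context is restricted to its $\psi$-states.

A context is \emph{consistent} if each of its states has an $i$-alternative in it, for every $i$. Unions of consistent contexts are consistent, so every context has a largest consistent subset.

\begin{definition}[Finitary contexts]
For an explicit formula $\gamma$, let $\F_\gamma$ be the set of all finite states satisfying $\gamma$, and let $\F^c_\gamma$ be its largest consistent subset.
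\end{definition}

We treat two cases in parallel. In the \emph{plain case}, the finitary contexts are the sets $\F_\gamma$. In the \emph{consistent case}, which is the setting of $\LDA$, they are the sets $\F^c_\gamma$. \emph{In the consistent case we require every set $\Psi_j$ in a pattern to be nonempty.}

\begin{example}\label{ex:ign}
The following formula is valid in all finitary contexts:
\[
\I{1}(\D{2}p\wedge\D{2}\neg p)\to\I{1}\bot .
\]
So agent 1 cannot consistently believe that agent 2 is undecided about $p$. Indeed, let $u$ be a $1$-alternative of $s$ satisfying $\D{2}p$. Add to $B_2(u)$ a formula $\neg\neg\cdots\neg\neg p$ that is longer than $\gamma$ and than every member of $B_1(s)$. The result is still a $1$-alternative of $s$ in the context, and it satisfies $\I{2}p$. The displayed formula is not a theorem of $\LDA$.
\end{example}

\subsection{Learning and forgetting}

All our arguments about finitary contexts use two closure properties. The first generalizes the example.

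\begin{lemma}[Learning]\label{lem:learn}
Let $\Cxt$ be finitary, and let $s\in\Cxt$ satisfy the explicit formula $\alpha$. For each $j$, let $\lambda_j$ be positive and let $Y_j$ be a finite set of $j$-alternatives of $s$ satisfying $\lambda_j$, nonempty in the consistent case. Then some $s'\in\Cxt$ satisfies $\alpha\wedge\bigwedge_j\I{j}\lambda_j$ and has every member of $Y_j$ as a $j$-alternative.

In particular, if $P$ is a pattern, $\beta$ is explicit and $\beta\wedge P^-$ is true somewhere in $\Cxt$, then so is $\beta\wedge P$.
\end{lemma}

\begin{proof}
For $u\in Y_j$, let $\nu_{j,u}$ be the conjunction of all $\E{k}\beta$ with $k\in\Agt$ and $\beta\in B_k(u)$, and of those explicit constituents of $\lambda_j$ that are true at $u$. The bases of a state satisfying $\nu_{j,u}$ include those of $u$. Such a state therefore satisfies every formula $\I{k}\psi$ true at $u$, and hence $\lambda_j$.

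Obtain $s'$ by adding to each $B_j(s)$ the formula $\bigvee_{u\in Y_j}\nu_{j,u}$, padded with double negations until it is longer than $\alpha$ and $\gamma$. This does not change the truth of $\alpha$ or $\gamma$. The $j$-alternatives of $s'$ in $\Cxt$ include $Y_j$, and all of them satisfy $\lambda_j$. In the consistent case $\Cxt\cup\{s'\}$ is consistent, so $s'\in\Cxt$.

For the last assertion, let $Y_j$ contain a witness for each conjunct $\D{j}(\lambda_j\wedge\chi)$ of $P^-$.
\end{proof}

Now let $X$ be a closed set containing the primes of $\gamma$. A belief $\beta\in B_j(s)$ is \emph{extra} if $\E{j}\beta\notin X$. The \emph{depth} of a finite state, relative to $X$, is the greatest length of an extra belief in it, or $0$ if there is none.

\begin{lemma}[Forgetting]\label{lem:forget}
Let $\Cxt$ be finitary and $u\in\Cxt$.
\begin{enumerate}
\item[(a)] Deleting extra beliefs from $u$ gives a state of $\Cxt$ that agrees with $u$ on $X$ and has all the alternatives of $u$.
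\item[(b)] If $s\R{j}u$ and $s$ has depth $d$, then deleting from $u$ all extra beliefs of length at least $d$ gives a $j$-alternative of $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) No prime in $X$ changes its value, so $\gamma$ remains true. Smaller bases admit more alternatives, so consistency is preserved.

(b) Let $\beta\in B_j(s)$. If $\beta$ is not extra, its primes are in $X$. If it is extra, every prime $\E{k}\beta'$ in it has $\beta'$ of length less than $d$. Either way the truth of $\beta$ is unaffected.
\end{proof}

\section{Axiomatics}\label{sec:ax}

We use the following facts about PDL \cite{KP,HKT}. Segerberg's axioms, with modus ponens and necessitation, are sound and complete for Kripke models. Every satisfiable formula has a finite model, and satisfiability is decidable in exponential time.

\begin{definition}
The logic $\LFB$ (Logic of Finite Bases) extends PDL by the following schemas, where $P$ ranges over patterns:
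\begin{align}
&\E{i}\alpha\to\I{i}\alpha \tag{\textbf{Int}}\\
&\D{i}P^-\to\D{i}P \tag{\textbf{Fin}}
\end{align}
The logic $\LFB^c$ also has the axioms $\D{i}\top$, and has \textbf{Fin} only for the patterns of the consistent case.
\end{definition}

The schema \textbf{Fin} says that if agent $i$ cannot exclude that some positive facts could be learned, then she cannot exclude that they have been learned. We write $\vdash$ for derivability in the system of the case at hand.

\begin{proposition}\label{prop:sound}
In both cases, every derivable formula is valid in every finitary context.
\end{proposition}

\begin{proof}
Only \textbf{Fin} needs an argument. Since $B_i(s)$ is finite, $s\models\D{i}\chi$ iff $\bigwedge B_i(s)\wedge\chi$ is true somewhere in the context. Apply Lemma \ref{lem:learn} with $\beta=\bigwedge B_i(s)$.
\end{proof}

\paragraph{A normal form}
Fix a closed set $X$ of primes. For a finite set $\Sigma$ of formulas, a \emph{$\Sigma$-formula} is a Boolean combination of members of $X$ and formulas $\I{j}\kappa$ with $\kappa\in\Sigma$. A \emph{positive $\Sigma$-formula} is built by $\wedge$ and $\vee$ from members of $X$, their negations, and these formulas $\I{j}\kappa$. Empty conjunctions and disjunctions are allowed.

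\begin{definition}[Stages and types]
A \emph{stage} is a finite set $\Sigma$ of formulas, together with a positive $\Sigma$-formula $\kappa^+$ for each $\kappa\in\Sigma$, such that for all $i$:
\begin{equation}\label{eq:stage}
\vdash\kappa^+\to\kappa \qquad\text{and}\qquad \vdash\I{i}\kappa\to\I{i}\kappa^+ .
\end{equation}
A \emph{$\Sigma$-type} is a subset $t$ of $X\cup\{\I{j}\kappa: j\in\Agt,\ \kappa\in\Sigma\}$. The type of a world or state is the set of those formulas that are true there.
\end{definition}

A type $t$ decides every $\Sigma$-formula $\eta$, and we write $t\Vdash\eta$ if it makes $\eta$ true. Let $\hat t$ be the conjunction of literals describing $t$, and let $\alpha_t$ be the part of $\hat t$ that concerns $X$. Put
\[
\lambda^t_j=\bigwedge\{\kappa^+:\kappa\in\Sigma,\ \I{j}\kappa\in t\},
\qquad
\Psi^t_j=\{\neg\kappa^+:\kappa\in\Sigma,\ \I{j}\kappa\notin t\},
\]
and add $\top$ to each $\Psi^t_j$ in the consistent case. Let $P(t)$ be the pattern given by $\alpha_t$, the $\lambda^t_j$ and the $\Psi^t_j$. From (\ref{eq:stage}) we get
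\begin{equation}\label{eq:type}
\vdash\hat t\leftrightarrow P(t).
\end{equation}

We now describe how to extend a stage $\Sigma$. Let $[\pi]\psi$ be a formula such that $\psi$ and the tests of $\pi$ are provably equivalent to given $\Sigma$-formulas. Regard $\pi$ as a regular expression whose letters are agents and tests, and take a nondeterministic finite automaton for it, without empty moves. We call its states \emph{locations}. For a location $q$, let $\pi_q$ be a program for the language accepted from $q$, and put $Z_q=[\pi_q]\psi$. For the initial location, $Z_q$ is equivalent to $[\pi]\psi$. The following holds in every Kripke model.
\begin{quote}
(U) $Z_q$ is false at $w$ iff some location $q_1$ can be reached from $q$ by zero or more transitions labelled with tests true at $w$, such that either (i) $q_1$ is accepting and $\psi$ is false at $w$, or (ii) a transition labelled with an agent $j$ goes from $q_1$ to some $q'$, and $w\models\D{j}\neg Z_{q'}$.
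\end{quote}
A type $t$ decides $\psi$ and the tests. We say that $(t,q)$ \emph{stops} if, according to $t$, a location $q_1$ as in (i) can be reached. We say that $(t,q)$ \emph{leads to} $(j,q')$ if, according to $t$, a location $q_1$ with a $j$-transition to $q'$ can be reached. We also add a dummy location $*$ with $Z_*=\bot$. Every pair $(t,*)$ stops and leads nowhere.

Let $P(t,j,q')$ be the pattern $P(t)$ with $\neg Z_{q'}$ added to $\Psi^t_j$. Let $\Pat(t,q)$ consist of $P(t)$ if $(t,q)$ stops, and of all $P(t,j,q')$ such that $(t,q)$ leads to $(j,q')$. By (U) and (\ref{eq:type}),
\begin{equation}\label{eq:pat}
\vdash(\hat t\wedge\neg Z_q)\leftrightarrow\bigvee\Pat(t,q).
\end{equation}
Finally, let $\Sigma'$ consist of $\Sigma$ and the formulas $\kappa_{t,q}=(\hat t\to Z_q)$, for all $\Sigma$-types $t$ and all locations $q$, including $*$.

\begin{lemma}\label{lem:step}
The set $\Sigma'$ is a stage, for computable formulas $\kappa^+_{t,q}$, and $[\pi]\psi$ is provably equivalent to a $\Sigma'$-formula.
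\end{lemma}

\begin{proof}
For every $\Sigma$-formula $\eta$ and every location $q'$, PDL proves
\begin{equation}\label{eq:box}
\I{j}(\eta\to Z_{q'})\leftrightarrow\bigwedge_{t'\Vdash\eta}\I{j}\kappa_{t',q'} .
\end{equation}
Let $P\in\Pat(t,q)$. Apart from $\alpha_t$, every conjunct of $P^-$ is equivalent to a formula $\D{j}(\eta\wedge\neg Z_{q'})$ with $\eta$ a $\Sigma$-formula. For the conjuncts coming from $\Psi^t_j$ we take $q'=*$. By (\ref{eq:box}), the formula
\[
\bigwedge_{P\in\Pat(t,q)}\neg P^-
\]
is equivalent to a positive $\Sigma'$-formula, which we take as $\kappa^+_{t,q}$. By (\ref{eq:pat}), $\kappa_{t,q}$ is equivalent to $\bigwedge_{P\in\Pat(t,q)}\neg P$. So the first half of (\ref{eq:stage}) follows from $P\to P^-$, and the second from \textbf{Fin}.

By (U), $[\pi]\psi$ is equivalent to a Boolean combination of $\psi$, the tests and the formulas $\I{j}Z_{q'}$. The latter are equivalent to $\Sigma'$-formulas, by (\ref{eq:box}) with $\eta=\top$.
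\end{proof}

Let $\varphi$ be a formula whose primes are in $X$. Start from the empty stage and apply Lemma \ref{lem:step} to each subformula $[\pi]\psi$ of $\varphi$, innermost first. We obtain stages
\[
\emptyset=\Sigma_0\subseteq\Sigma_1\subseteq\dots\subseteq\Sigma_m,\qquad m\leq|\varphi|,
\]
such that $\varphi$ is provably equivalent to a $\Sigma_m$-formula. Let $\Xi_\varphi$ be the finite set consisting of:
\begin{itemize}
\item the formulas in (\ref{eq:stage}), for $\kappa\in\Sigma_m$;
\item the equivalences between subformulas of $\varphi$ and their $\Sigma_k$-forms;
\item the instances of \textbf{Fin} for all patterns in the sets $\Pat(t,q)$ that were formed;
\item the instances of \textbf{Int} with $\E{i}\alpha\in X$ and, in the consistent case, the axioms $\D{i}\top$.
\end{itemize}
All members of $\Xi_\varphi$ are derivable. In a Kripke model that validates $\Xi_\varphi$, the equivalences (\ref{eq:type}) and (\ref{eq:pat}) are valid too.

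A \emph{quasi-model} for $\varphi$ is a finite Kripke model that validates $\Xi_\varphi$ and satisfies $\varphi$ at some world. By the finite model property, and by passing to a generated submodel, one exists iff
\begin{equation}\label{eq:red}
\varphi\wedge[(1\cup\dots\cup n)^*]\bigwedge\Xi_\varphi
\end{equation}
is satisfiable in PDL. If $\neg\varphi$ is not derivable, neither is the negation of (\ref{eq:red}), and so $\varphi$ has a quasi-model. It remains to turn quasi-models into belief bases.

\paragraph{Completeness in the plain case}
In this case no common ground is needed.

\begin{lemma}\label{lem:plain}
In the plain case, if $\varphi$ has a quasi-model, then $\varphi$ is true at some state of $\F_\top$.
\end{lemma}

\begin{proof}
Let $N$ be the quasi-model and $\Sigma=\Sigma_m$. For $u\in\F_\top$ and $w\in N$, write $u\lhd w$ if $u$ and $w$ agree on $X$ and every $\I{j}\kappa$ with $\kappa\in\Sigma$ that is true at $w$ is true at $u$. Positive $\Sigma$-formulas then pass from $w$ to $u$.

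A \emph{selection} at $w$ is a tuple $Y=(Y_j)_{j\in\Agt}$ of finite sets of finite states, such that each $u\in Y_j$ has $u\lhd v$ for some $j$-successor $v$ of $w$. The empty selection is allowed, and selections are closed under componentwise union.

Let $t$ be the type of $w$, and let $r$ be a state of depth $0$ satisfying $\alpha_t$. Every $j$-successor of $w$ satisfies $B_j(r)$ by \textbf{Int}, and $\lambda^t_j$ by (\ref{eq:stage}). Hence so does every member of $Y_j$. Lemma \ref{lem:learn}, applied to $r$, gives a state $s(w,Y)$ that satisfies $\alpha_t\wedge\bigwedge_j\I{j}\lambda^t_j$ and has the members of $Y_j$ as $j$-alternatives. By (\ref{eq:stage}) and soundness, $s(w,Y)\lhd w$.

We claim that for every subformula $\chi$ of $\varphi$ and every $w$, the state $s(w,Y)$ agrees with $w$ on $\chi$ for all sufficiently large selections $Y$. The lemma is the case $\chi=\varphi$. We argue by induction on $\chi$. Primes and Boolean connectives are immediate, so let $\chi=[\pi]\psi$.

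Suppose $\chi$ is true at $w$. For large $Y$, the state $s(w,Y)$ agrees with $w$ on $\psi$ and on the tests of $\pi$. By (\ref{eq:box}), it satisfies every $\I{j}Z_q$ that is true at $w$. By (U), it satisfies $\chi$.

Suppose $\chi$ is false at $w$, and let $w=w_0,w_1,\dots,w_l$ be a path witnessing this. Choose states $s_l,\dots,s_1$ in this order, with $s_k=s(w_k,Y^k)$. Take $Y^k$ so large that $s_k$ agrees with $w_k$ on $\psi$ and the tests. For $k<l$, also put $s_{k+1}$ in the component of $Y^k$ of the agent who makes the step from $w_k$ to $w_{k+1}$. This is allowed because $s_{k+1}\lhd w_{k+1}$. Every sufficiently large $Y$ meets the same conditions at $w_0$. Then the path $s(w,Y),s_1,\dots,s_l$ witnesses that $\chi$ is false at $s(w,Y)$.
\end{proof}

Together with Proposition \ref{prop:sound}, this gives our first main result.

\begin{theorem}\label{th:plain}
A formula of $\lang$ is derivable in $\LFB$ iff it is valid in all contexts $\F_\gamma$, iff it is valid in the context $\F_\top$ of all finite states.
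\end{theorem}

\paragraph{Completeness in the consistent case}
The previous construction starts from empty selections, which give inconsistent bases. We now use the common ground instead.

\begin{lemma}\label{lem:cons}
In the consistent case, if $\varphi$ has a quasi-model, then $\varphi$ is true at some state of some context $\F^c_\gamma$.
\end{lemma}

\begin{proof}
Let $N$ be the quasi-model. Its relations are serial. Take a fresh atom $n_w$ for each world $w$, and let $\beta_{i,w}$ be the disjunction of the atoms $n_v$ for the $i$-successors $v$ of $w$. Define the state $s_w$ by
\begin{align*}
V(s_w)&=\{p\in X\cap\Atm: w\models p\}\cup\{n_w\},\\
B_i(s_w)&=\{\alpha:\E{i}\alpha\in X,\ w\models\E{i}\al0\}\cup\{\beta_{i,w}\},
\end{align*}
so that $s_w$ agrees with $w$ on $X$. Let $X^*$ be the closed set obtained from $X$ by adding all $n_w$ and all $\E{i}\beta_{i,w}$. Let $\delta_w$ be the conjunction of literals describing $s_w$ on $X^*$. Put $\gamma=\bigvee_w\delta_w$ and work in $\F^c_\gamma$. In this proof depth is relative to $X^*$, while types are still formed with $X$.

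Each state of $\F_\gamma$ satisfies exactly one $\delta_w$, and we call $w$ its \emph{name}. A state agrees with its name on $X$. If $u\R{i}u'$, the name of $u'$ is an $i$-successor of the name of $u$. Conversely, if $v$ is an $i$-successor of $w$, then $s_w\R{i}s_v$ by \textbf{Int}. In particular, all states $s_w$ belong to $\F^c_\gamma$.

We prove by induction on $k$ that $s_w$ and $w$ have the same $\Sigma_k$-type, for all $w$. The case $k=m$ gives the lemma, and the case $k=0$ is clear. Assume the assertion for a stage $\Sigma$, and let $\Sigma'$ be the next stage. Below, ``type'' means $\Sigma$-type. We must show that
\begin{equation}\label{eq:goal}
s_w\models\D{i}(\hat t\wedge\neg Z_q)\quad\text{iff}\quad w\models\D{i}(\hat t\wedge\neg Z_q).
\end{equation}
The map $v\mapsto s_v$ preserves edges and types, and types decide $\psi$ and the tests. So it preserves witnessing paths, which proves the right-to-left direction. For the other direction we need two claims.

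\medskip\noindent\emph{Claim 1. If a state $u$ has name $v$ and type $t$, then $v\models P(t)^-$.}

We use induction on the depth of $u$. If the depth is $0$, then $u$ has the same bases as $s_v$ and agrees with it on $X$. So $u$, $s_v$ and $v$ have the same type. By (\ref{eq:type}), $v$ satisfies $P(t)$, and hence $P(t)^-$.

Let the depth be positive. Clearly $v\models\alpha_t$. Take $j\in\Agt$ and $\chi\in\Psi^t_j$. Since $u\models P(t)$, some $j$-alternative $u'$ of $u$ satisfies $\chi$. Now $\chi$ is $\top$ or the negation of a positive $\Sigma$-formula, so it stays true when extra beliefs are deleted. By Lemma \ref{lem:forget} we may assume that $u'$ has smaller depth than $u$. Its type $t'$ makes $\lambda^t_j\wedge\chi$ true, because $u\models\I{j}\lambda^t_j$. Its name is a $j$-successor of $v$, and satisfies $P(t')^-$ by the induction hypothesis. By \textbf{Fin} and (\ref{eq:type}), $v\models\D{j}\hat t'$. Hence $v\models\D{j}(\lambda^t_j\wedge\chi)$, as required.

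\medskip\noindent\emph{Claim 2. If a state $u$ has name $v$ and type $t$, and $u\models\neg Z_q$, then every world with $v$ as an $i$-successor satisfies $\D{i}(\hat t\wedge\neg Z_q)$.}

By \textbf{Fin} and (\ref{eq:pat}), it suffices to find $P\in\Pat(t,q)$ with $v\models P^-$. If $(t,q)$ stops, Claim 1 provides it. For the general case we use induction on the length of a shortest path witnessing $\neg Z_q$ at $u$.

Suppose $(t,q)$ does not stop. Then it leads to some $(j,q')$ such that a $j$-alternative $u'$ of $u$ satisfies $\neg Z_{q'}$, with a shorter witness. Let $t'$ be the type of $u'$, so that $t'\Vdash\lambda^t_j$. By the induction hypothesis $v\models\D{j}(\hat t'\wedge\neg Z_{q'})$, and hence $v\models\D{j}(\lambda^t_j\wedge\neg Z_{q'})$. Together with Claim 1, this gives $v\models P(t,j,q')^-$.

\medskip
Claim 2, applied to an $i$-alternative of $s_w$, yields the left-to-right direction of (\ref{eq:goal}).
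\end{proof}

\begin{theorem}\label{th:cons}
A formula of $\lang$ is derivable in $\LFB^c$ iff it is valid in all contexts $\F^c_\gamma$.
\end{theorem}

This follows from Proposition \ref{prop:sound} and Lemma \ref{lem:cons}. Here the common ground cannot be dropped. By Lemma \ref{lem:forget}, every state of $\F^c_\top$ reaches a state with empty bases. So $\neg\C p$ is valid in $\F^c_\top$, whereas $\C p$ is valid in $\F^c_p$.

\section{Decidability and complexity}\label{sec:cx}

We study two problems. \emph{Satisfiability} asks whether a given $\varphi\in\lang$ is true at some state of some finitary context. \emph{Model checking} takes $\gamma$, a finite state $s$ and $\varphi\in\lang$, and asks whether $s$ belongs to the finitary context given by $\gamma$ and satisfies $\varphi$ there.

The class TOWER consists of the problems solvable in time bounded by a tower of exponentials whose height is elementary in the input size. Hardness is under elementary reductions \cite{Schmitz}.

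\paragraph{Upper bounds}

\begin{theorem}\label{th:upper}
In both the plain and the consistent case, satisfiability and model checking are decidable and belong to TOWER.
\end{theorem}

\begin{proof}
Each application of Lemma \ref{lem:step} costs a fixed number of exponentials. So the stages and $\Xi_\varphi$ can be computed within a tower of height $O(|\varphi|)$ over the size of $X$ and $\varphi$. By Proposition \ref{prop:sound} and Lemmas \ref{lem:plain} and \ref{lem:cons}, $\varphi$ is satisfiable iff (\ref{eq:red}) is satisfiable in PDL. This settles satisfiability.

For model checking, take $X$ to contain the primes of $\gamma$ and $\varphi$ and all $\E{i}\beta$ with $\beta\in B_i(s)$. Then $s$ has depth $0$. Call the states of depth $0$ in the context \emph{basic}. If we ignore atoms outside $X$, they are finitely many and can be listed. In the plain case they are the states of depth $0$ satisfying $\gamma$. In the consistent case they form the largest consistent set of such states, by Lemma \ref{lem:forget}.

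We compute the types of the basic states stage by stage. Their $\Sigma_0$-types can be read off. Suppose their $\Sigma$-types are known. Write $t\to_j t'$ if $t'\Vdash\lambda^t_j$ and $t'\Vdash\alpha$ for every $\E{j}\alpha\in t$.

Let $T$ be the least set that contains the types of basic states and is closed under the following rule. Add $t$ if some basic state satisfies $\alpha_t$ and, for all $j$ and all $\chi\in\Psi^t_j$, there is $t'\in T$ with $t\to_j t'$ and $t'\Vdash\chi$.

We claim that $T$ is the set of types occurring in the context. If the rule adds $t$ on the basis of types that occur, then the basic state satisfying $\alpha_t$ satisfies $P(t)^-$. So $t$ occurs, by Lemma \ref{lem:learn}. Conversely, the type of every state $u$ is in $T$, by induction on the depth of $u$. Deleting all extra beliefs of $u$ gives the required basic state. As in Claim 1, Lemma \ref{lem:forget} gives the required witnesses of smaller depth.

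Next let $(T_q)_q$ be the least family of subsets of $T$ such that $t\in T$ belongs to $T_q$ whenever
\begin{itemize}
\item $(t,q)$ stops, or
\item $(t,q)$ leads to some $(j,q')$, and $t\to_j t'$ for some $t'\in T_{q'}$.
\end{itemize}
Then $t\in T_q$ iff $\hat t\wedge\neg Z_q$ is true somewhere in the context. The right-to-left direction is by induction on the length of a witnessing path. The other direction is by induction on the generation of the sets. The first clause is covered by (\ref{eq:pat}). For the second, take a state of type $t$ and delete its extra beliefs. The result keeps its alternatives, so it satisfies $P(t)^-$. It also has every state of type $t'$ as a $j$-alternative, so it satisfies $P(t,j,q')^-$. Now apply Lemma \ref{lem:learn} and (\ref{eq:pat}).

Consequently, a basic state $r$ falsifies $\I{i}\kappa_{t,q}$ iff $t\in T_q$ and $t\Vdash\bigwedge B_i(r)$. This determines its $\Sigma'$-type. At the last stage we read off the truth value of $\varphi$ at $s$.
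\end{proof}

\paragraph{Lower bounds}
The tower cannot be avoided. The reason is that a step to an alternative also quantifies over what the agents might have learned.

\begin{theorem}\label{th:lower}
In both cases, and for every number $n\geq1$ of agents, satisfiability and model checking are TOWER-hard. This holds for formulas built from atoms with Boolean connectives, implicit belief, common belief and announcements. For model checking it holds with $\gamma=\top$ and all components of $s$ empty.
\end{theorem}

\begin{proof}
\emph{A problem on words.} An instance consists of disjoint nonempty alphabets $A_1,\dots,A_k$ and quantifiers $Q_1,\dots,Q_k$. It also lists forbidden first columns, forbidden last columns and forbidden pairs of adjacent columns, where a \emph{column} is an element of $A_1\times\dots\times A_k$. The question is whether, for some $\ell\geq2$,
\[
Q_1x_1\in A_1^\ell\ \cdots\ Q_kx_k\in A_k^\ell:\ \text{the array with rows $x_1,\dots,x_k$ contains nothing forbidden.}
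\]
Satisfiability of first-order sentences over finite words is TOWER-hard \cite{Stockmeyer,Schmitz}, and it reduces to this problem as follows. Test words of length below $2$ separately, and put the sentence in prenex form. The first row is the word. Each variable gets a binary row, which denotes the position of its first $1$, or the last position if it has none. A deterministic automaton of exponential size evaluates the quantifier-free part on these rows. A final, existentially quantified row holds its accepting run, and this can be checked locally.

\emph{Pruning.} Fix an atom $o$, and satisfiable, mutually exclusive propositional formulas not containing $o$, called \emph{labels}. There are three labels $h,b,e$ and one for each letter. Put
\[
\theta=\neg o\wedge\bigwedge_j\D{j}o .
\]
Given a finitary context $\Cxt$, let $G$ be the set of its $\theta$-states. Unless we say otherwise, formulas are evaluated in $G$. A \emph{successor} is an alternative in $G$ of some agent. We write $\Diamond\chi$ for $\bigvee_j\D{j}\chi$, and $\Box$ for the dual.

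For a finite labelled tree $\tau$ and $u\in G$ we define two relations by recursion on $\tau$. Both require that $u$ satisfy the root label of $\tau$. In addition:
\begin{itemize}
\item $\tau\preceq u$ if each immediate subtree $\sigma$ has $\sigma\preceq u'$ for some successor $u'$ of $u$;
\item $u\preceq\tau$ if each successor $u'$ of $u$ has $u'\preceq\sigma$ for some immediate subtree $\sigma$.
\end{itemize}
Write $u\approx\tau$ if both hold. If $\tau\preceq u\preceq\tau'$, then there is a homomorphism from $\tau$ to $\tau'$ preserving root and labels. We claim:
\begin{quote}
(P) If $s\in G$ has a successor $u$ with $\tau\preceq u$, then it has a successor $u'\approx\tau$.
\end{quote}
We use induction on $\tau$. Say $s\R{i}u$. For each immediate subtree $\sigma$, the induction hypothesis gives a successor $u_\sigma\approx\sigma$ of $u$. For states of $G$, being $\preceq\sigma$ is expressed in $\Cxt$ by the positive formula
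\[
\zeta_\sigma=\mathit{label}(\sigma)\wedge\bigwedge_j\I{j}\Big(\theta\to\bigvee_{\sigma'}\zeta_{\sigma'}\Big),
\]
where $\sigma'$ ranges over the immediate subtrees of $\sigma$. Apply Lemma \ref{lem:learn} to $u$ in $\Cxt$, with
\[
\alpha=\bigwedge B_i(s)\wedge\neg o\wedge\mathit{label}(\tau),\qquad \lambda_j=o\vee\bigvee_\sigma\zeta_\sigma .
\]
Let $Y_j$ consist of those $u_\sigma$ that are $j$-alternatives of $u$, and of one $j$-alternative satisfying $o$. The resulting state $u'$ is in $G$, is an $i$-alternative of $s$, and has $u'\approx\tau$. This proves (P).

\emph{Combs.} Let $0\leq m\leq k$. A length $\ell\geq2$ and rows $x_1,\dots,x_m$ of that length determine a tree, which we call an \emph{$m$-comb}. It has a path of $\ell$ nodes starting at the root. The last node is labelled $e$ and the others $b$. The $z$-th node of the path has leaves labelled $x_1(z),\dots,x_m(z)$, and a leaf for every letter of $A_{m+1},\dots,A_k$. For a comb $c$, let $c^d$ be $c$ with a path of $d$ nodes labelled $h$ placed above it.

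If $c$ and $c_1$ are $m$-combs, then $c_1^d$ maps homomorphically to $c^d$ only when $c_1=c$. If instead $c$ is an $(m-1)$-comb, it does so exactly when $c_1$ \emph{extends} $c$, that is, has the same length and the same first $m-1$ rows. Define
\begin{align*}
\psi_m&=(b\vee e)\wedge\bigwedge_{r\leq m}\ \bigvee_{a\in A_r}\Diamond a\ \wedge\bigwedge_{r>m}\ \bigwedge_{a\in A_r}\Diamond a,\\
H^0_m&=b\wedge\ann{\psi_m}\DC e,\qquad H^{d+1}_m=h\wedge\Diamond H^d_m .
\end{align*}
Following a path of $\psi_m$-states up to its first $e$, we see that $u\models H^d_m$ iff $c^d\preceq u$ for some $m$-comb $c$.

\emph{Quantifiers.} Put
\[
\mathrm{Ex}^d_m(\chi)=\Diamond\big(H^{d+1}_m\wedge\Box(H^d_m\to\chi)\big).
\]
Suppose certain $m$-combs are called \emph{good}, and that for every $m$-comb $c$ and every state $u\approx c^d$, we have $u\models\chi$ iff $c$ is good. Then:
\begin{quote}
(Q) $s\models\mathrm{Ex}^d_m(\chi)$ iff $c^{d+1}\preceq u$ for some good $c$ and some successor $u$ of $s$.
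\end{quote}
If $u$ witnesses the formula, then $c^{d+1}\preceq u$ for some $m$-comb $c$. By (P), $u$ has a successor $\approx c^d$. That successor satisfies $H^d_m$ and hence $\chi$, so $c$ is good. For the converse, by (P) we may assume $u\approx c^{d+1}$. A successor $u'$ of $u$ satisfying $H^d_m$ has $c_1^d\preceq u'\preceq c^d$ for some $m$-comb $c_1$. Hence $c_1=c$, so $u'\approx c^d$ and $u'\models\chi$. This proves (Q).

\emph{The reduction.} We define $\Phi_k,\dots,\Phi_0$ with the following property. For an $m$-comb $c$, a state $\approx c^{2(k-m)}$ satisfies $\Phi_m$ iff the statement beginning with $Q_{m+1}x_{m+1}$ is true for the length and rows of $c$.

For a column $\bar a$, put $\mathit{col}(\bar a)=\bigwedge_r\Diamond a_r$. Let $\Phi_k$ be the negation of the disjunction of:
\begin{itemize}
\item $\mathit{col}(\bar a)$, for each forbidden first column $\bar a$;
\item $\DC(e\wedge\mathit{col}(\bar a))$, for each forbidden last column $\bar a$;
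\item $\xi\vee\DC\xi$ with $\xi=\mathit{col}(\bar a)\wedge\Diamond\mathit{col}(\bar a')$, for each forbidden pair $(\bar a,\bar a')$.
\end{itemize}
These disjuncts are built from labels with $\wedge,\vee,\Diamond,\DC$. So they have the same value at a state $\approx c$ as at the root of $c$, and $\Phi_k$ is correct.

For $m\geq1$ and $d=2(k-m)$, let $\Phi_{m-1}$ be $\mathrm{Ex}^d_m(\Phi_m)$ if $Q_m=\exists$, and $\neg\mathrm{Ex}^d_m(\neg\Phi_m)$ if $Q_m=\forall$. Let $s\approx c_0^{d+2}$ for an $(m-1)$-comb $c_0$. The $m$-combs $c$ such that $c^{d+1}\preceq u$ for a successor $u$ of $s$ are exactly the extensions of $c_0$. So $\Phi_{m-1}$ is correct by (Q).

Finally let $\Phi=\ann{\theta}\mathrm{Ex}^{2k}_0(\Phi_0)$. If $\Phi$ is true anywhere in a finitary context, then by (Q) the instance is positive. Conversely, suppose it is positive, and let $\Cxt$ be $\F_\top$ or $\F^c_\top$. The finite states with empty bases and with $o$ false all belong to $G$, and they are successors of one another. So every tree is $\preceq$ some successor of the empty state. By (Q), the empty state satisfies $\Phi$. The formula $\Phi$ is computable in elementary time.
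\end{proof}

\section{Infinite belief bases}\label{sec:inf}

Infinite bases escape Example \ref{ex:ign}, since they can list everything another agent does not believe. One might hope to admit them and keep the semantics effective. Call a state \emph{decidable} if its bases and its valuation are decidable sets. Let $\mathbf{D}$ be the context of all decidable states, and $\mathbf{A}$ the context of all states. The latter is the universal context of \cite{Lorini19}.

\begin{theorem}\label{th:inf}
There is a decidable state $s$ such that:
\begin{enumerate}
\item[(a)] $\{\varphi\in\lang_\LDA:(s,\mathbf{D})\models\varphi\}$ is many-one equivalent to true first-order arithmetic;
\item[(b)] $\{\varphi\in\lang_\LDA:(s,\mathbf{A})\models\varphi\}$ is many-one equivalent to true second-order arithmetic.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds, write out the truth conditions. States are coded by indices of total programs in (a), and by sets of numbers in (b).

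For the lower bounds, call a sentence \emph{normal} if it has the form
\[
\sigma=Q_1X_1\cdots Q_kX_k\ \forall m\,\exists l\ \rho(m,l,X_1{\restriction}l,\dots,X_k{\restriction}l),
\]
where $k\geq1$, the $X_j$ range over sets of numbers, and $\rho$ is primitive recursive. By Kleene's normal form, with functions replaced by their graphs, every second-order sentence is effectively equivalent to a normal one \cite{Rogers}.

A prenex first-order sentence is also effectively equivalent to a normal one, and the equivalence holds when the $X_j$ range over decidable sets. To see this, let a set denote its least element, or $0$ if it is empty. The statement that a set denotes a given number is $\Pi^0_1$, so the quantifier-free part becomes $\Pi^0_2$.

Take distinct atoms $p$, $r_\sigma$ and $x_{j,m}$. A state codes the sets $X_j=\{m:x_{j,m}\text{ is true}\}$. Let $L_j$ be the set of literals over the atoms $x_{j',m}$ with $j'\leq j$. Let $p_m$ be $p$ preceded by $2m$ negations. Given $\sigma$, compute a propositional formula $\rho_{m,l}$ of length at least $l$ that expresses $\rho(m,l,X_1{\restriction}l,\dots,X_k{\restriction}l)$. Define
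\begin{align*}
\Theta_{k+1}={}&\{x_{k+1,m}\to\neg\rho_{m,l}: m,l\in\mathbb N\}\cup\{\E{1}p_m\leftrightarrow x_{k+1,m}: m\in\mathbb N\}\\
&\cup\{\neg\E{1}\alpha:\alpha\text{ is none of the }p_m\},
\end{align*}
and, for $j=k,\dots,1$,
\[
\Theta_j=\{\E{1}\alpha\leftrightarrow\alpha:\alpha\in L_j\}\cup\{\E{1}\alpha:\alpha\in\Theta_{j+1}\}\cup\{\neg\E{1}\alpha:\alpha\notin L_j\cup\Theta_{j+1}\}.
\]
These sets are decidable, uniformly in $\sigma$. From now on, ``set'' means decidable set in case (a).

For $j\leq k$, a state satisfies $\Theta_j$ iff agent 1's base consists of $\Theta_{j+1}$ and the true literals of $L_j$. This base is decidable if the valuation is. The $1$-alternatives of such a state are exactly the states that satisfy $\Theta_{j+1}$ and code the same $X_1,\dots,X_j$. If $j<k$, every set occurs as $X_{j+1}$ in one of them. If $j=k$, the sets that occur as $X_{k+1}$ are the subsets of
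\[
M=\{m:\forall l\ \neg\rho(m,l,X_1{\restriction}l,\dots,X_k{\restriction}l)\}.
\]

At a state satisfying $\Theta_{k+1}$, agent 1's base is $\{p_m:m\in X_{k+1}\}$. So that state satisfies $\neg\I{1}p$ iff $X_{k+1}=\emptyset$. It follows that a state satisfying $\Theta_k$ satisfies $\I{1}\neg\I{1}p$ iff $M=\emptyset$, that is, iff $\forall m\,\exists l\,\rho$ holds.

Let $O_j$ be $\I{1}$ if $Q_j=\forall$ and $\D{1}$ otherwise, and put
\[
\varphi_\sigma=O_2\cdots O_k\,\I{1}\neg\I{1}p .
\]
By downward induction on $j$, a state satisfying $\Theta_1$ satisfies $\varphi_\sigma$ iff its set $X_1$ satisfies the part of $\sigma$ after the first quantifier.

Finally, let $B_1(s)$ consist of the formulas $r_\sigma\to\alpha$, for all normal $\sigma$ and all $\alpha$ in the set $\Theta_1$ built for $\sigma$. Let the other components of $s$ be empty. Then $s$ is decidable. Its $1$-alternatives satisfying $r_\sigma$ satisfy $\Theta_1$. Every set $X_1$ occurs in one of them, as we see by making all other atoms $r_{\sigma'}$ false. So $\sigma$ is true iff $s$ satisfies $\I{1}(r_\sigma\to\varphi_\sigma)$ when $Q_1=\forall$, and iff $s$ satisfies $\D{1}(r_\sigma\wedge\varphi_\sigma)$ when $Q_1=\exists$.
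\end{proof}

The proof turns $k$ set quantifiers into modal depth $k+2$. The existence of a nonconstructible set of numbers is a $\Sigma^1_3$ statement, and it is independent of ZFC if ZFC is consistent \cite{Jech}. Under that assumption, ZFC does not decide whether a certain formula of modal depth five holds at $(s,\mathbf{A})$.

\section{Related work}\label{sec:rel}

The semantics studied here, and the device of naming worlds by fresh atoms, come from \cite{Lorini18}. Common belief over arbitrary contexts is studied in \cite{LR}.

The closest earlier work is \cite{Lorini19}. It introduces contexts given by a formula, but includes infinite bases in them. It proves that the universal context validates exactly the logic K in the language of implicit belief, and that model checking at finite states is PSPACE-hard. Example \ref{ex:ign} shows that the first result fails once all bases are finite, and Theorem \ref{th:plain} says what replaces it. Theorem \ref{th:inf} concerns an infinite state, so it does not apply to the model checking problem of that paper.

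De Lima, Lorini and Schwarzentruber \cite{LLS} give each agent a fixed finite vocabulary of formulas, and prove that model checking is then PSPACE-complete. Their contexts build in that nobody believes anything outside her vocabulary, so Lemma \ref{lem:learn} fails for them. Finitary contexts make no such assumption.

Fagin, Halpern and Vardi \cite{FHV} showed that a concrete model of how knowledge is acquired can validate more than the standard axioms. Our completeness theorems establish a phenomenon of the same kind for belief bases.

The passage from $P$ to $P^-$ is modelled on the reduction axiom for the cover modality in refinement modal logic \cite{RML}. The idea of simulating set quantifiers by pruning a tree is used in that paper for a nonelementary lower bound. Our language has no refinement quantifier. Pruning is instead part of every modal step, including the steps inside an iteration, and Lemma \ref{lem:step} is needed to control this.

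Theorem \ref{th:inf} rests on a mechanism known from descriptive set theory: quantifying over the points of a varying compact set can raise projective complexity \cite{Kechris}.

\section{Conclusion}

When doxastic alternatives are computed from finite bases and a formula for the common ground, agents obey one principle that Kripke semantics lacks, the schema \textbf{Fin}. We have shown that it suffices for completeness, even with common belief and announcements, and that the resulting logics are TOWER-complete. With decidable or arbitrary bases, truth at a single decidable state becomes as hard as first-order or second-order arithmetic.

Our results do not cover truthful or introspective agents. For truthful agents Lemma \ref{lem:learn} fails as stated, because what is learned must be true at the new state. We have also not determined the exact complexity of the fragments without announcements. Finally, Example \ref{ex:ign} suggests looking for a finitely presented class of infinite bases that can express belief in another agent's ignorance while keeping model checking decidable.

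\noindent\emph{Correction.} In the proof of Lemma \ref{lem:cons}, the second displayed line contains a misprint. It should read $B_i(s_w)=\{\alpha:\E{i}\alpha\in X,\ w\models\E{i}\alpha\}\cup\{\beta_{i,w}\}$.

\end{document}
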